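\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\def\cS{\mathcal S}
\def\cB{\mathcal B}
\def\hP{\hat P}
\def\vt{\vartheta}
\def\ve{\varepsilon}
\def\f{\varphi}
\def\bt{\mathbf t}
\def\one{\mathbf 1}
\def\Var{\operatorname{Var}}

\begin{document}

\title{Optimality of maximum likelihood for semi-Markov models\\ with rarely visited states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $n$ transitions of a uniformly ergodic Markov renewal process with
bounded transition density. The state space may be finite, countable or
continuous, and may change with $n$. The aim is to estimate the expectation of a
function of several successive transitions, or the Kullback--Leibler parameter
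of a misspecified model for them. We find the exact local asymptotic minimax
risk. It is a sum of variance components in which each intermediate state
carries the factor $(1-e^{-\mu})/\mu$, where $\mu$ is the expected number of
visits to that state. The nonparametric maximum likelihood estimator is
asymptotically normal with this variance, uniformly over the model, and is
therefore optimal whatever the size of the state space. The information bound of
the convolution theorem is the limiting case $\mu=\infty$. In general it is too
small and cannot be attained.
\end{abstract}

\section{Introduction}

For Markov chains with unknown transition distribution, Penev \cite{Pe}, Bickel
\cite{Bi} and Greenwood and Wefelmeyer \cite{GW95} prove efficiency of empirical
estimators based on at most two successive observations. The semi-Markov version
is in \cite{GW96}. Maximum likelihood estimators in misspecified models are
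efficient for the parameter that maximizes the Kullback--Leibler (\emph{KL})
information. This is shown for Markov chains in \cite{GW97}, and heuristically
for semi-Markov processes by M\"uller, Schick and Wefelmeyer \cite{MSW}. The size
of the state space plays no role in these results. All the estimators are smooth
functions of the empirical law of a \emph{single} transition; compare Remark 8
of \cite{MSW}.

Many quantities for which one fits a semi-Markov model involve \emph{several}
transitions. Examples are multi-step transition probabilities, the probability
of reaching a set within a given time and number of jumps, and the KL parameter
of a model with longer memory. Now the Markov property is informative, since
pieces of the path that meet in a state can be recombined. Schick and Wefelmeyer
\cite{SW} show that the information bound drops below the variance of the
empirical estimator. On a fixed finite state space the gain is realized by
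maximum likelihood. In reinforcement learning it is the advantage of temporal
difference methods over Monte Carlo, studied by Gr\"unew\"alder and Obermayer
\cite{GO} and quantified by Cheikhi and Russo \cite{CR}, who note that it can
vanish when there are so many states that paths do not meet. The information
bound, however, takes no account of how often a state is visited. Here we
determine what the Markov property is worth for every size of the state space,
and show that maximum likelihood extracts all of it.

Let $X_0,X_1,\dots$ be the embedded chain of a semi-Markov process on a standard
Borel space $E$, and $U_1,U_2,\dots$ the inter-arrival times. We call
$Y_t=(X_{t-1},X_t,U_t)$ a \emph{transition}. For $e=(x,y,u)$ we write $e^-=x$
and $e^+=y$. The transition distribution is $S(x,de)=Q(x,dy)R(x,y,du)$. Let $\pi$
be the stationary law of $Q$, and $P$ the law of the stationary process. As in
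Remark 2 of \cite{MSW}, the observations are $Y_1,\dots,Y_n$. For a positive
integer $\kappa$, the model $\cS_\kappa$ consists of all $S$, on any state space,
with
\[
Q(x,\cdot)\le\kappa\pi,\qquad Q^\kappa(x,\cdot)\ge\pi/\kappa,\qquad x\in E.
\]
Every irreducible aperiodic finite chain is in some $\cS_\kappa$. Nothing is
assumed about $R$, about smoothness, or about the masses $\pi\{x\}$. We fix $k$
and want to estimate $P[f]=Ef(Y_1,\dots,Y_k)$ for bounded $f$.

To define the \emph{nonparametric maximum likelihood estimator}, close the path
by replacing $X_0$ with $X_n$ in $Y_1$. Then
$m(x)=\#\{1\le t\le n:X_t=x\}$ transitions enter $x$, and equally many leave it.
The likelihood is maximized by the kernel that picks one of the latter at random.
It has invariant law $m/n$. Its stationary process law $\hP$ is given by
\begin{equation}\label{mle}
\hP[f]=\frac1n\sum_{t_1,\dots,t_k=1}^n f(Y_{t_1},\dots,Y_{t_k})
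\prod_{0<i<k}\frac{\one\{Y_{t_i}^+=Y_{t_{i+1}}^-\}}{m(Y_{t_i}^+)}.
\end{equation}
If no state is repeated, this is the empirical estimator.

In Section 2 we split $f$ into orthogonal components $h_1,\dots,h_k$, where
$h_j$ depends on $j$ transitions. The classical information bound is $P[h_1^2]$,
and the empirical estimator has asymptotic variance $\sum_jP[h_j^2]$. Our main
result is that the local minimax risk, multiplied by $n$, is asymptotically
\begin{equation}\label{V}
V_n(S,f)=\sum_{j=1}^kP\Big[h_j^2\prod_{0<i<j}c\big(n\pi\{X_i\}\big)\Big],
\qquad c(\mu)=\frac{1-e^{-\mu}}{\mu},\quad c(0)=1,
\end{equation}
and that $\hP[f]$ attains it.

To our knowledge the exact risk was not known when the number of states is
comparable to $n$. Results for growing state spaces such as \cite{HOP,WK} concern
the transition matrix itself. That information bounds can be unattainable was
discovered by Ritov and Bickel \cite{RB}. That conditional independence is of
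little use without continuity is known in testing \cite{SP} and for Wasserstein
rates \cite{BE}. Our lower bound borrows random sign perturbations from
\cite{BM,RTLV}, moment equations for Poisson mixtures from work such as
\cite{WY}, and the device of averaging one spin at a time from Callen \cite{Ca}.
We use them to build a mixture whose \emph{score} is the error of the maximum
likelihood estimator. This is what gives the exact constant.

The theorems are stated in Section 2. Section 3 derives the asymptotic
distribution of $\hP[f]$. Sections 4 and 5 construct the mixture and calculate
its score. Section 6 proves efficiency and treats misspecified models. Section 7
has examples and comments on the assumptions.

\section{Characterization of the minimax risk}

We write $\|\cdot\|$ for the supremum norm of functions and the total variation
norm of measures. Until Section 4, constants depend only on $\kappa$, $k$ and
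the order of the moment considered.

Let $S\in\cS_\kappa$. By Doeblin's argument, $Q^j$ contracts signed measures of
total mass zero geometrically fast. Hence $Q^j(x,dy)=q_j(x,y)\pi(dy)$ for
$j\ge1$, and for some $\rho<1$ and all probability measures $\nu$,
\begin{equation}\label{mix}
q_j\le\kappa,\qquad |q_j-1|\le C\rho^j,\qquad \|\nu-\pi\|\le C\|\nu Q-\nu\|.
\end{equation}
The backward kernel is $S^*(y,de)=q_1(x,y)\pi(dx)R(x,y,du)$. We choose $q_1$ so
that it has mass one for every $y$.

For $0\le a\le b\le k$ let $f_{ab}=E(f\mid X_a,Y_{a+1},\dots,Y_b)$, defined
everywhere by integrating with $S^*$ and $S$. For $b-a\ge2$ put
$d_{ab}=f_{ab}-f_{a+1,b}-f_{a,b-1}+f_{a+1,b-1}$. Telescoping gives
\[
f=f_{00}+\sum_{b=1}^k(f_{b-1,b}-f_{b-1,b-1})+\sum_{b-a\ge2}d_{ab}.
\]
With the potential $G=\sum_{i\ge0}Q^i(f_{00}-P[f])$ we have $f_{00}-P[f]=G-QG$.
We collect terms of equal length:
\begin{align*}
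h_1(e)&=G(e^+)-QG(e^-)+\sum_{b=1}^k\big(f_{b-1,b}(e)-f_{b-1,b-1}(e^-)\big),\\
h_j(e_1,\dots,e_j)&=\sum_{a=0}^{k-j}d_{a,a+j}(e_1,\dots,e_j),\qquad 2\le j\le k.
\end{align*}
Then $\|h_j\|\le C\|f\|$. Since $\hP$ is shift invariant,
\begin{equation}\label{dec}
\hP[f]-P[f]=\sum_{j=1}^k\hP[h_j].
\end{equation}
Each $h_j$ is \emph{centered}: it integrates to zero when its last argument is
drawn from $S$ and, if $j\ge2$, also when its first argument is drawn from $S^*$.
A centered function is its own decomposition.

The variables $\sum_jh_j(Y_{t-j+1},\dots,Y_t)$ are martingale increments with
orthogonal summands. So the empirical estimator has asymptotic variance
$\bar V=\sum_jP[h_j^2]$. Only $h_1$ is correlated with scores $v(Y_t)$, $Sv=0$.
It is the canonical gradient in the sense of \cite{MSW,SW}, and the information
bound is $\underline V=P[h_1^2]$. Clearly $\underline V\le V_n\le\bar V$.

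\begin{theorem}\label{upper}
Let $Z$ be standard normal and $p$ a positive integer. Uniformly over
$S\in\cS_\kappa$ and $\|f\|\le1$,
\[
E\big(n^{1/2}(\hP[f]-P[f])\big)^p-V_n(S,f)^{p/2}EZ^p\to0.
\]
In particular, $n^{1/2}(\hP[f]-P[f])\Rightarrow V^{1/2}Z$ along any sequence of
models and functions with $V_n\to V$.
\end{theorem}

The neighborhood $\cB(S,\delta)$ consists of the transition distributions
$S'(x,de)=g(e)S(x,de)$ with $\|g-1\|\le\delta$. Primes refer to $S'$. The lower
bound needs a mild compactness condition on a sequence $(S_n,f_n)$.

\medskip\noindent\textbf{Condition T.} For each $\eta>0$ there is an integer $b$
with the following property. For all large $n$ there is a sum $\bar f_n$ of $b$
products $g_1(Y_1)\cdots g_k(Y_k)$, with $\|g_i\|\le b$, such that
$P_n[(f_n-\bar f_n)^2]\le\eta$.

\medskip
Condition T holds whenever $S$ and $f$ are fixed, because such sums are dense in
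$L_2(P)$. It holds for \emph{arbitrary} $S_n$ if $f_n$ is a sum of boundedly many
products of uniformly bounded functions. By the Stone--Weierstrass theorem it
also holds for arbitrary $S_n$ if the transitions lie in a fixed compact metric
space and $f$ is fixed and continuous.

\begin{theorem}\label{lower}
Let $S_n\in\cS_\kappa$ and $\|f_n\|\le1$ satisfy Condition T. For every
sufficiently small $\delta>0$ and all estimators $T_n$,
\[
\liminf_{n\to\infty}\Big(\sup_{S'\in\cB(S_n,\delta)}nE'(T_n-P'[f_n])^2
-V_n(S_n,f_n)\Big)\ge0.
\]
For $T_n=\hP[f_n]$ the upper limit of the same expression is at most $C\delta$.
\end{theorem}

The estimators $T_n$ may depend on $S_n$ and $\delta$. The last assertion follows
from Theorem \ref{upper} and the first of the following two lemmas.

\begin{lemma}\label{cont}
For small $\delta$, each $S'\in\cB(S,\delta)$ lies in $\cS_{2\kappa}$, and
\[
d\pi'/d\pi=1+O(\delta),\qquad V_n(S',f)=V_n(S,f)+O(\delta\|f\|^2).
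\]
Moreover, $V_n(S,f)$ is a nonnegative quadratic form in $f$, bounded by $CP[f^2]$.
\end{lemma}

\begin{proof}
By \eqref{mix}, $\|\pi'-\pi\|\le C\|\pi'Q-\pi'Q'\|\le C\delta$. Hence
$\pi'=\pi'Q'$ has $\pi$-density
$(1+O(\delta))\int q_1(x,y)\pi'(dx)=1+O(\delta)$. This gives
$S'\in\cS_{2\kappa}$ and shows that the backward kernel also changes by a factor
$1+O(\delta)$. So the $f_{ab}$ change by $O(\delta\|f\|)$. So does $G$, up to a
constant, because $(I-Q')(G-G')=O(\delta\|f\|)$. Now use that $\mu c'(\mu)$ is
bounded. The last claim holds because conditional expectations and, by
\eqref{mix}, the potential are bounded on $L_2$.
\end{proof}

The next lemma is standard; see \cite{Pa} for inequalities of this kind. Put
$d(S,S')=\int\|S(x,\cdot)-S'(x,\cdot)\|\pi(dx)$.

\begin{lemma}\label{lip}
Let $S,S'\in\cS_\kappa$ have the same state space, and start both processes from
a law $\nu\le2\pi$. Let $F(Y_1,\dots,Y_n)$ differ on any two trajectories by at
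most the number of transitions in which they differ. Then
\[
\Pr(|F-EF|>un^{1/2})\le2e^{-u^2/C},\qquad |EF-E'F|\le Cn\,d(S,S').
\]
Also $|P[f]-P'[f]|\le C\|f\|d(S,S')$.
\end{lemma}

\begin{proof}
Since $Q^\kappa\ge\pi/\kappa$, two copies started in different states can be
coupled so that the expected number of different transitions is at most $C$.
Hence $E(F\mid Y_1,\dots,Y_t)$ varies by at most $C$ with $Y_t$. Azuma's
inequality gives the first bound. For the second, replace $S$ by $S'$ one step at
a time, beginning with the last. For the third, apply the second to the sum of
$f$ over successive $k$-tuples and let $n\to\infty$.
\end{proof}

\section{The maximum likelihood estimator}

We prove Theorem \ref{upper}. Extend the stationary process to all integer times.
Put $L=\lceil(\log n)^2\rceil$, so that $\rho^L$ is smaller than any power of
$1/n$. For $\bt=(t_1,\dots,t_j)$ write $Y_\bt=(Y_{t_1},\dots,Y_{t_j})$ and
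\[
W_\bt=\prod_{0<i<j}\frac{\one\{X_{t_i}=X_{t_{i+1}-1}\}}{m(X_{t_i})}.
\]
Under the weights in \eqref{mle}, each coordinate $t_i$ is uniformly distributed.
So the tuples containing the time 1 have total weight at most $k/n$, and
\eqref{dec} gives
\begin{equation}\label{exp}
n(\hP[f]-P[f])=\sum_{j=1}^k\ \sum_{\bt\in\{2,\dots,n\}^j}h_j(Y_\bt)W_\bt+O(1).
\end{equation}
The $p$-th moment of the double sum is a sum over \emph{families} of $p$ tuples.

\medskip\noindent\textbf{Diagrams.}
Think of $X_s$ as sitting at \emph{position} $s$, and of time $t$ as the arrow
from position $t-1$ to position $t$. Given a family, sort all its times and cut
at gaps larger than $3L$. This gives $c_\Gamma$ \emph{clusters}. Draw a cluster
with smallest time $a$ and largest time $b$ as the directed path through the
positions $a-1,\dots,b$. Two consecutive entries of a tuple define a \emph{link}
between the positions $t_i$ and $t_{i+1}-1$. Identifying linked positions yields
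a directed multigraph $\Gamma$, in which each tuple is a directed walk.

Let $r_\Gamma$ be the number of positions lost in the identification. Then
$\chi_\Gamma=c_\Gamma-r_\Gamma$ is the number of vertices minus the number of
arrows. A connected component contributes 1 to $\chi_\Gamma$ if it is a tree, and
at most 0 otherwise. For large $n$ there are at most $n^aL^C$ families with
$c_\Gamma=a$.

The last time of a tuple is a \emph{free end} if it occurs only once in the
family and is the largest in its cluster. The first time of a tuple of length at
least 2 is a free end if it occurs only once and is the smallest in its cluster.
The \emph{block} of a free end $t$ is the set of positions $\{t,\dots,t+L-1\}$ in
the first case and $\{t-L,\dots,t-1\}$ in the second. Different blocks are
disjoint. A block contains no linked position, and no time of the family other
than $t$ touches it. Let $e_\Gamma$ be the number of components that have a free
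end.

\begin{lemma}\label{weight}
Partition a bounded number of positions into classes of sizes $r_i+1$. Let $J$
be an interval of at least $n/C$ other positions, and $m_J(x)$ the number of
visits to $x$ in $J$. Let $A_i$ be the event that $X$ has a constant value $x_i$
on the $i$-th class. Then
\[
E\prod_i\one_{A_i}(1+m_J(x_i))^{-r_i}\le Cn^{-\sum r_i}.
\]
An additional factor $\one\{n\pi\{x_i\}>M\}/(1+m_J(x_i))$, for one $i$, improves
the bound by a factor $C/M$.
\end{lemma}

\begin{proof}
As $q_j\le\kappa$, at the cost of a constant we may take the values at the given
positions and the segment on $J$ to be independent. The $i$-th class then
contributes $\pi\{x_i\}^{r_i}\pi(dx_i)$. Looking at every $\kappa$-th position
shows that $m_J(x)$ stochastically dominates a binomial variable with at least
$n/C$ trials and success probability $\pi\{x\}/\kappa$. Hence
$E(1+m_J(x))^{-r}\le C(n\pi\{x\})^{-r}$. Apply H\"older's inequality.
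\end{proof}

\begin{lemma}\label{free}
For every family,
$|E\prod_\bt h_j(Y_\bt)W_\bt|\le L^Cn^{-r_\Gamma-e_\Gamma}$ for large $n$.
\end{lemma}

\begin{proof}
Choose one free end in each component that has one. Write the product as $H\Phi$,
where $\Phi=\prod_a1/m(X_a)$ has one factor for each link, and $H$ collects the
$h_j$ and the indicators. Let $D_B$ delete the visits in the block $B$ from all
counts in $\Phi$.

A term in which $B$ has been deleted has expectation $O(\rho^L)$. To see this,
condition on all positions outside $B$ and all transitions not touching $B$. Only
one factor $h_j$ remains random, through its free end. By \eqref{mix}, that
transition has conditional density $1+O(\rho^L)$ with respect to $S$ or $S^*$,
and $h_j$ is centered. Hence we may replace $\Phi$ by $\prod_B(1-D_B)\Phi$.

Let $m_B$ count the visits in $B$, and $m^\circ$ the visits outside all chosen
blocks. The mixed difference is the integral over the unit cube of the mixed
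derivative of $\prod_a(m^\circ(X_a)+\sum_Bu_Bm_B(X_a))^{-1}$. Therefore
\[
\Big|\prod_B(1-D_B)\Phi\Big|\le C\prod_a\frac1{m^\circ(X_a)}\
\prod_B\sum_a\sum_{s\in B}\frac{\one\{X_s=X_a\}}{m^\circ(X_a)}.
\]
Each term on the right has $e_\Gamma$ new links, all to new positions, and a
factor $1/m^\circ$ for every link. Choose $J\subset\{1,\dots,n\}$ away from all
clusters and blocks. Then $m^\circ(X_a)\ge1+m_J(X_a)$, and Lemma \ref{weight}
applies.
\end{proof}

\noindent\textbf{The leading families.}
By Lemma \ref{free}, the families with $\chi_\Gamma-e_\Gamma\le u$ contribute at
most $n^uL^C$. A component adds 1 to $\chi_\Gamma-e_\Gamma$ if it is a tree
without free end, and at most 0 otherwise.

The arrows of a tree are partially ordered by reachability. If the last time of a
tuple is not free, its cluster contains another occurrence of an equal or larger
time. That occurrence belongs to another tuple, since a tree has no directed
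cycle. So a tree without free end carries at least two tuples. Suppose it carries
exactly two. Then the last arrow of each precedes or equals the last arrow of the
other, so these arrows coincide. If both tuples have length 1, they are equal.
Otherwise take a longest one. Its first time is not free, so the other tuple
starts no later. Directed walks between given arrows of a tree are unique, so
again the tuples are equal.

It follows that $\chi_\Gamma-e_\Gamma\le(p-1)/2$ unless the family consists of
$p/2$ pairs of equal tuples, each pair forming its own tree. This proves the
theorem for odd $p$. For even $p$ there are $EZ^p$ pairings. It remains to show
\begin{equation}\label{main}
n^{-p/2}\sum E\prod_\bt h_j^2(Y_\bt)W_\bt^2=V_n^{p/2}+o(1),
\end{equation}
where the sum is over families of $p/2$ tuples forming $p/2$ separate trees.

For such a tuple let $I=\{i:t_{i+1}\ne t_i+1\}$ be its set of \emph{jumps}. The
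tuple passes through distinct vertices, so it contributes $|I|$ to $r_\Gamma$ and
occupies $|I|+1$ clusters. Thus each of its runs of consecutive times is a
cluster. For given lengths and jump sets, the number of families is
$(1+o(1))\prod n^{|I|+1}$. The runs are independent up to a density
$1+O(\rho^L)$. For independent runs, the law of $Y_\bt$ restricted to the event
that the links hold is $\prod_{i\in I}\pi\{X_i\}\,dP$. Put $\mu_i=n\pi\{X_i\}$.
Up to a factor $1+o(1)$, the given lengths and jump sets therefore contribute to
\eqref{main} the integral, over $p/2$ independent copies of $P$, of
\[
\prod_\bt\Big(h_j^2\prod_{i\in I}\mu_i\Big)\cdot
E\Big(\prod_\bt\prod_{0<i<j}m(X_i)^{-2}\Bigm|\text{runs}\Big).
\]

The part where some intermediate state has $\mu_i>M$ is $O(1/M)$, by the last
assertion of Lemma \ref{weight}. The same is true for $V_n$, as
$c(\mu)\le1/\mu$. Now let all $\mu_i\le M$. Outside a set of probability
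$O(M/n)$, each intermediate state occurs in the runs exactly once if $i\notin I$,
and exactly twice if $i\in I$.

Let $N_i$ count the visits to $X_i$ outside the runs. A mixed factorial moment of
the $N_i$ of order $d$ is a sum, over $d$ distinct positions, of the conditional
probability that they carry prescribed states. By \eqref{mix} each probability is
$O(n^{-d})$. It equals the product of the $\pi$-masses times $1+O(\rho^L)$ when
the positions are more than $L$ away from each other and from the runs. This
covers all but a fraction $O(L/n)$ of the terms. Hence the $N_i$ are
asymptotically independent and Poisson with means $\mu_i$. The approximation is
uniform, as one sees by passing to subsequences along which the $\mu_i$ converge.

Finally we sum over the jump sets. For $N$ Poisson with mean $\mu$, each
intermediate state yields the factor
\[
E\frac1{(1+N)^2}+\mu E\frac1{(2+N)^2}
=E\frac1{(1+N)^2}+E\frac N{(1+N)^2}=E\frac1{1+N}=c(\mu).
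\]
Letting first $n$ and then $M$ tend to infinity proves \eqref{main} and
Theorem \ref{upper}.\qed

\section{A least favorable mixture}

We turn to Theorem \ref{lower} and drop the index $n$ from $S_n$ and $f_n$. We
attach hidden labels to the rarely visited states. Random signs will transmit
dependence across such a state. Random masses will conceal its expected number of
visits, and so produce the weights $1/m$.

Fix $\eta>0$ and take $\bar f$ from Condition T. If $f$ is a product, so is each
$d_{ab}$: conditioning changes only the first and last factor, and the two
differences center these factors. Hence for $j\ge2$ the component $\bar h_j$ of
$\bar f$ is a sum of products with centered end factors. Call $x$ \emph{light} if
$n\pi\{x\}\le M$, and \emph{heavy} otherwise. Multiplying $\bar h_j$ by the
indicator that $X_1,\dots,X_{j-1}$ are light preserves centering. Adding up, we
obtain a function
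\[
f^\circ=h(Y_1)+\sum_\alpha\prod_{i=1}^{j_\alpha}a_{\alpha i}(Y_i)
\prod_{0<i<j_\alpha}\one\{X_i\text{ light}\}
\]
with boundedly many terms, uniformly bounded factors, $2\le j_\alpha\le k$, and
\[
Sh=0,\qquad S^*a_{\alpha1}=0,\qquad Sa_{\alpha j_\alpha}=0.
\]
By Lemma \ref{cont} and $c(\mu)\le1/\mu$, we can choose first $\bar f$ and then
$M$ so that
\begin{equation}\label{approx}
V_n(S,f-f^\circ)\le\eta.
\end{equation}
Next fix $A\ge1$ and a small $\delta>0$. From now on, constants may depend on
$\eta$, but not on $A$ or $\delta$. Terms $o(1)$ may depend on all three.

\medskip\noindent\textbf{Labels.}
Partition $E$ into $O(n^4)$ \emph{cells}. Each atom of mass above $n^{-4}$ is a
cell, and the rest of $E$ is cut into cells of mass at most $2n^{-4}$. A cell $z$
is light if $\mu_z=n\pi(z)\le M$. For large $n$ this agrees with the notion for
states, and
\begin{equation}\label{sq}
\sum_{z\text{ light}}\pi(z)^2\le M/n.
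\end{equation}
Put $D=\lfloor\log n/(\log\log n)^{1/2}\rfloor$. Each light cell receives a
\emph{label}, consisting of a mass $w(z)$ and signs $\xi_{\alpha i}(z)$,
$0<i<j_\alpha$. The mass is uniform on $D$ equally spaced points from $1-\delta$
to $1+\delta$, the signs are uniform on $\{-1,1\}$, and all are independent.
Heavy cells have the \emph{neutral} label $w=1$, $\xi_{\alpha i}=0$. We write
$\omega$ for the array of labels, and regard labels as functions on $E$.

For a light cell define $\f_z$ on the $D$ points by
\begin{equation}\label{phi}
\sum_w\f_z(w)w^me^{-\mu_zw}=\frac1m\sum_ww^me^{-\mu_zw},\qquad m=1,\dots,D.
\end{equation}
This is a Vandermonde system. The numerator of a Lagrange polynomial for our
points has coefficients of total absolute value at most $3^D$, and its
denominator is at least $(\delta/e)^{D-1}$ in absolute value. Hence
$\|\f_z\|\le(C/\delta)^D=n^{o(1)}$. Put $\f(z)=\f_z(w(z))$ and
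$\zeta_{\alpha i}=\f\xi_{\alpha i}$, with $\zeta_{\alpha i}=0$ on heavy cells for
$i\ge1$, and $\zeta_{\alpha0}=1$ everywhere.

Define scales by $\ve_1=\ve$, $\ve_{i+1}=\ve_i^2$ and $\ve_k=n^{-0.01}$, and put
$\beta_i=\ve/\ve_i$. Thus $\ve$ is a negative power of $n$, and
\begin{equation}\label{scales}
\beta_1=1,\qquad\beta_i\le n^{0.01},\qquad\beta_{i+1}\ve_i=\beta_i,\qquad
\beta_{i+1}\ve_i^2=\ve.
\end{equation}
For $|\lambda|\le A$ set
\begin{align*}
\Lambda_0(e)&=w(e^+)\prod_{0<i<k}\Big(1+\ve_i\sum_{\alpha:j_\alpha>i}
\zeta_{\alpha,i-1}(e^-)a_{\alpha i}(e)\xi_{\alpha i}(e^+)\Big),\\
\tau(e)&=\lambda n^{-1/2}\Big(h(e)+\sum_\alpha\beta_{j_\alpha}
\zeta_{\alpha,j_\alpha-1}(e^-)a_{\alpha j_\alpha}(e)\Big),\\
\Lambda&=\Lambda_0\exp\tau,\qquad r=S\Lambda,\qquad
S'(x,de)=\Lambda(e)S(x,de)/r(x).
\end{align*}
Note that $S\tau=0$ and $\|\tau\|\le n^{-0.49+o(1)}$. For large $n$ we have
$S'\in\cB(S,3\delta)$. The \emph{mixture} with parameter $\lambda$ is the law of
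the data obtained by drawing $\omega$, drawing $X_0$ from $\pi$, and running $S'$.
Unprimed expectations now refer to the joint law of $\omega$ and the data. All
estimates are uniform in $\lambda$.

Changing the label of $z$ changes $S'$ by at most $C\delta\pi(z)$ in the distance
$d$. By Lemma \ref{lip}, the Efron--Stein inequality and \eqref{sq},
\begin{equation}\label{target}
\Var(n^{1/2}P'[g])\le C\delta^2\|g\|^2
\end{equation}
for every deterministic function $g$ of $k$ transitions.

\medskip\noindent\textbf{Averaging.}
An event is \emph{overwhelming} if its complement has probability $O(n^{-a})$ for
every $a$. We write $F\prec b_n$, or $F=O_\prec(b_n)$, if $|F|\le n^\gamma b_n$
is overwhelming for every $\gamma>0$, uniformly in deterministic indices such as
states and cells. All variables below are bounded by a power of $n$, so
exceptional events do not affect moments. If $F(\omega,x)\prec b_n$ for each $x$,
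then the same bound holds for integrals of $|F|$ over $x$. It also holds for
$F(\omega,X_s)$, because given $\omega$ the law of $X_s$ is at most $C\pi$.

A light cell is visited $D$ or more times with probability at most $C^D/D!$. So
it is overwhelming that all light cells have fewer than $D$ visits.

\begin{lemma}\label{avg}
Let $g$ be deterministic and bounded, and $a=a_{\alpha j_\alpha}$. For all $x,y$,
\begin{gather}
S(\Lambda_0g)(x)-Sg(x)\prec n^{-1/2},\qquad
\int S^*(y,de)\,w(e^-)\Lambda(e)-w(y)\prec n^{-1/2},\label{a1}\\
r(x)-1\prec n^{-1/2},\qquad \|\pi'-w\pi\|\prec n^{-1/2},\label{a2}\\
S'a(x)=S((\Lambda_0-1)a)(x)+S(\tau a)(x)+O_\prec(n^{-0.98})\prec n^{-0.49}.
\label{a3}
\end{gather}
The bounds \eqref{a1} and the bound on $r$ remain true if the label of one cell
is fixed at any possible or neutral value.
\end{lemma}

\begin{proof}
For \eqref{a1}, condition on the label of the cell of $x$, or of $y$. If that
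cell is light, transitions within it contribute $O(1/n)$. The rest is a sum of
independent terms, one for each cell $z$. They are deterministic for heavy $z$
and $O(\pi(z))$ for light $z$. By Hoeffding's inequality and \eqref{sq}, it
suffices to calculate means.

The mean of $\Lambda_0(e)$ over the label at $e^+$ is 1. In the expansion of
$\Lambda_0(1+\tau)$, no sign at $e^-$ occurs twice in a term. So the mean of
$w(e^-)\Lambda(e)$ over the label at $e^-$ is
\[
w(y)\Big(1+\ve\sum_\alpha a_{\alpha1}(e)\xi_{\alpha1}(y)\Big)+O(An^{-1/2}).
\]
Since $S^*a_{\alpha1}=0$, we obtain \eqref{a1}. The argument is unaffected by
fixing one label.

The labels in $\tau$ belong to $e^-$. Hence \eqref{a1} gives
$S(\Lambda g)=S(\Lambda_0g)+S(\tau g)+O_\prec(n^{-0.98})$. Taking $g=1$ yields
the bound on $r$, and taking $g=a$ yields \eqref{a3}. By the second part of
\eqref{a1}, the measure $(w\pi)Q'$ has $\pi$-density $w+O_\prec(n^{-1/2})$. Also
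$\pi[w]-1\prec n^{-1/2}$. Now apply the last inequality of \eqref{mix} to $Q'$.
\end{proof}

Let $m(z)$ be the number of $s\in\{1,\dots,n\}$ with $X_s\in z$. A superscript
$l$ indicates that the light cell $z$ has been given the label $l$, with mass
$w_l$. A superscript $\circ$ indicates the neutral label. The likelihood is
$\prod_s\Lambda(Y_s)/r(X_{s-1})$. Hence, given the data and all other labels, the
label of $z$ has probabilities proportional to
\begin{equation}\label{post}
w_l^{m(z)}\exp\big(-\mu_zw_l+H_z(l)+\tilde H_z(l)\big),
\end{equation}
where
\[
H_z(l)=\sum_{s:\,X_{s-1}\in z\text{ or }X_s\in z}
\log\frac{\Lambda^l(Y_s)}{w^l(X_s)},\qquad
\tilde H_z(l)=\mu_z(w_l-1)-\sum_{s=0}^{n-1}\log\frac{r^l(X_s)}{r^\circ(X_s)}.
\]
The term $H_z$ is local, and $H_z\prec\ve$. The term $\tilde H_z$ involves all
observations, but it is much smaller.

\begin{lemma}\label{field}
We have $\max_l|\tilde H_z(l)|\prec n^{-1/2}$. Each summand of $\tilde H_z(l)$
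with $X_s\notin z$ is $O(1/n)$.
\end{lemma}

\begin{proof}
There are $O(D)$ labels, so we may fix $l$. The summands with $X_s\in z$ are
$O_\prec(n^{-1/2})$ by Lemma \ref{avg}, and their number is $O_\prec(1)$. Put
$g=(r^l-r^\circ)\one_{E\setminus z}$. Then $\|g\|\le C\pi(z)=O(1/n)$, and the
other summands equal $g(X_s)+O_\prec(n^{-3/2})$. By Lemma \ref{lip}, applied
given $\omega$, and by \eqref{a2},
\[
\sum_sg(X_s)=n\pi'[g]+O_\prec(n^{-1/2})=n\pi[wg]+O_\prec(n^{-1/2}).
\]
Finally, \eqref{a1} gives
\[
\pi[wg]=\int_z\pi(dy)\int_{e^-\notin z}S^*(y,de)\,w(e^-)
(\Lambda^l-\Lambda^\circ)(e)=\pi(z)\big(w_l-1+O_\prec(n^{-1/2})\big).\qedhere
\]
\end{proof}

\section{The score of the mixture}

Let $\sigma_\lambda$ be the derivative in $\lambda$ of the log-likelihood of the
mixture.

\begin{proposition}\label{score}
The $L_2$-norm of $\sigma_\lambda-n^{1/2}(\hP[f^\circ]-E\hP[f^\circ])$ is at most
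$C\delta+o(1)$.
\end{proposition}

The proof averages out the labels one at a time, and we first bound the errors
that arise. A \emph{path} is a tuple $\bt\in\{1,\dots,n\}^j$, $j\le k$, such that
$X_{t_i}$ and $X_{t_{i+1}-1}$ lie in the same light cell $z_i$ for $0<i<j$. The
\emph{cells of the path} are these $z_i$, together with the cell of $X_{t_1-1}$
if it is light. The number of paths is $O_\prec(n)$.

\begin{lemma}\label{errors}
Let $F=\sum_\bt g_\bt$ be a sum over the paths of length $j$.

(a) \emph{Local sums.} Suppose $g_\bt$ depends only on $Y_\bt$, on the
transitions that start or end in a cell of $\bt$, and on the labels at the
endpoints of all these transitions. Suppose $|g_\bt|\le n^{o(1)}$ whenever each
cell of $\bt$ has at most $L$ visits. Then $\Var F\le n^{1+o(1)}$.

(b) \emph{Remote sums.} Suppose $g_\bt=\tilde g_\bt\,a(Y_{t_j})$ with
$a=a_{\alpha j_\alpha}$. Here $\tilde g_\bt$ is a function of $\omega$, of
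$Y_{t_1},\dots,Y_{t_{j-1}},X_{t_j-1}$, of the counts $m$ of the cells of $\bt$,
and of the vector $\tilde H_z$ for a specified cell $z$ of $\bt$. Suppose that in
this vector it vanishes at zero and has Lipschitz constant $n^{o(1)}$ for the
maximum norm. Then $EF^2=O(n^{2/3})$.

(c) The number of paths for which $z_1,\dots,z_{j-1}$ are not distinct has second
moment at most $n^{o(1)}$.
\end{lemma}

\begin{proof}
(a) Set $g_\bt=0$ if a cell of $\bt$ has more than $L$ visits. On an overwhelming
event this changes nothing. At most $CL^k$ of the remaining paths use a given
time or a given cell. If some transitions are changed, $g_\bt$ can change only if
$\bt$ uses one of them, or if one of them, old or new, has an endpoint in a cell
of $\bt$. So $F$ satisfies the hypothesis of Lemma \ref{lip} up to a factor
$n^{o(1)}$, and $\Var(F\mid\omega)\le n^{1+o(1)}$.

Now change the label of $z$. For fixed data, $F$ changes by at most $n^{o(1)}$
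times the number of transitions touching $z$, whose mean is $O(n\pi(z))$. By
Lemma \ref{lip}, the change of the kernel moves the mean of $F$ by at most
$n^{1+o(1)}\pi(z)$. The Efron--Stein inequality and \eqref{sq} give
$\Var E(F\mid\omega)\le n^{1+o(1)}$.

For (b) and (c) we use the diagrams of Section 3 for pairs of tuples. A link now
requires that its two positions lie in the same light cell. Given $\omega$, all
links hold with probability at most $Cn^{-r_\Gamma}$, by \eqref{mix} for $S'$.
Summed over the pairs with $\chi_\Gamma\le u$, these probabilities give at most
$n^uL^C$.

(c) Add to each of the two tuples the link that expresses its repeated cell. Then
every component contains a cycle, so $\chi_\Gamma\le0$.

(b) By Lemma \ref{field} we may truncate the entries of $\tilde H_z$ at
$\pm n^{-0.49}$. Then $|\tilde g_\bt|\le n^{-0.49+o(1)}$. The pairs $(\bt,\bt')$
with $\chi_\Gamma\le1$ contribute at most $n^{0.02+o(1)}$ to $EF^2$.

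If $\chi_\Gamma=2$, the tuples form two separate trees, and the last time of
$\bt$ is a free end. Delete its block $B$ from the counts $m$ and from the sums
defining $\tilde H_z$, before truncation. By Lemma \ref{field}, this changes
$\tilde g_\bt\tilde g_{\bt'}$ by at most $n^{-1.49+o(1)}$, unless $B$ visits a
cell of $\bt$ or $\bt'$. In that case the change is at most $n^{-0.98+o(1)}$, and
there is an additional link, which costs a factor $CL/n$. So the total effect of
the deletion is at most $n^{0.51+o(1)}$.

After the deletion, condition on $\omega$ and on everything outside $B$, as in
Lemma \ref{free}. Only $a(Y_{t_j})$ remains random. By \eqref{a3}, its
conditional mean is $S'a(X_{t_j-1})+O(\rho^L)\prec n^{-0.49}$. These terms
contribute at most $n^{2-0.98-0.49+o(1)}=n^{0.53+o(1)}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{score}]
The score of a mixture is the conditional expectation, given the data, of the
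score for known $\omega$. Hence $n^{1/2}\sigma_\lambda$ is the conditional
expectation of
\begin{equation}\label{complete}
\sum_{s=1}^n\big(h(Y_s)-S'h(X_{s-1})\big)+\sum_\alpha\beta_{j_\alpha}
\sum_{s=1}^n\zeta_{\alpha,j_\alpha-1}(X_{s-1})
\big(a_{\alpha j_\alpha}(Y_s)-S'a_{\alpha j_\alpha}(X_{s-1})\big).
\end{equation}
Since $\sigma_\lambda$ has mean zero, constants can be ignored. Write $F\equiv F'$
if $E(F-F'\mid\text{data})$ has variance $o(n)$. This holds in particular if
$\Var(F-F')=o(n)$.

\emph{Step 1: the centering terms.} We have $\|S'h\|\le C\delta$. Given $\omega$,
the sum $\sum_sS'h(X_{s-1})$ therefore has variance $O(\delta^2n)$ and mean
$nP'[h]+O(1)$. By \eqref{target} its total variance is $O(\delta^2n)+O(1)$. This
accounts for the term $C\delta$ in the proposition.

Now fix $\alpha$ and drop it from the notation. Put $g=\zeta_{j-1}S'a_j$. By
\eqref{a3}, $g\prec n^{-0.49}$. Truncate $g$ accordingly, and use Lemma \ref{lip},
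\eqref{a2} and \eqref{a3}, to obtain
\[
\sum_sg(X_{s-1})=n\pi[w\zeta_{j-1}S(\tau a_j)]
+n\pi[w\zeta_{j-1}S((\Lambda_0-1)a_j)]+O_\prec(n^{0.02}).
\]
The first term is a sum over light cells of independent variables bounded by
$n^{0.51+o(1)}\pi(z)$. Its variance is at most $n^{0.02+o(1)}$.

The second term is a sum over pairs of light cells $z\ni e^-$, $z'\ni e^+$ of
variables bounded by $n^{1+o(1)}\pi(z)\pi(z')$. For $z\ne z'$, such a variable has
mean zero given the label of $z$, because $\Lambda_0$ averages to 1. It also has
mean zero given the label of $z'$, because $\xi_{j-1}(e^-)$ does not occur in
$\Lambda_0(e)$. Variables belonging to different unordered pairs are thus
orthogonal. By \eqref{sq}, the second term, including its diagonal, has second
moment at most $n^{o(1)}$. Hence $\beta_j\sum_sg(X_{s-1})\equiv0$.

\emph{Step 2: the signs.} For $1\le i\le j$ define a sum over paths
$(t_i,\dots,t_j)$, with cells indexed accordingly, by
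\[
F_i=\beta_i\sum\zeta_{i-1}(X_{t_i-1})\prod_{b=i}^ja_b(Y_{t_b})
\prod_{b=i}^{j-1}\f(z_b).
\]
The term of \eqref{complete} that remains for our $\alpha$ is $F_j$. We show
$F_{i+1}\equiv F_i$ for $0<i<j$.

A nonzero summand of $F_{i+1}$ contains exactly one sign, $\xi_i(z)$, where $z$
is the light cell of $X_{t_{i+1}-1}$. We may replace this sign by its conditional
mean given the data and all other components of $\omega$. By \eqref{post}, this
mean is $\tanh(u+v)$, where $u$ and $v$ are half the differences of $H_z$ and of
$\tilde H_z$ between $\xi_i(z)=1$ and $\xi_i(z)=-1$.

The sign enters transitions into $z$ at scale $\ve_i$. It enters transitions out
of $z$ at scale $\ve_{i+1}=\ve_i^2$, or through $\tau$, which is smaller. If $z$
has at most $L$ visits, it follows that
\[
\tanh u=\ve_i\sum_{s:X_s\in z}\zeta_{i-1}(X_{s-1})a_i(Y_s)+O(n^{o(1)}\ve_i^2).
\]
Moreover, $u\prec\ve_i$ and $v\prec n^{-1/2}$, so
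\[
\tanh(u+v)=\tanh u+v+O_\prec(n^{-1/2}\ve_i^2).
\]
Insert these expansions and use \eqref{scales}. The leading term extends the path
backward by $t_i=s$ and gives $F_i$. The error in $\tanh u$ gives $\ve$ times a
local sum, with variance at most $\ve^2n^{1+o(1)}$. The term $v$ gives
$\beta_{i+1}$ times a remote sum, with second moment $O(n^{0.02+2/3})$. The last
error, summed over $O_\prec(n)$ paths, is $O_\prec(\ve n^{1/2})$. All three errors
have variance $o(n)$.

\emph{Step 3: the masses.} We have arrived at
$F_1=\sum_\bt\prod_{i=1}^ja_i(Y_{t_i})\prod_{0<i<j}\f(z_i)$. By
Lemma \ref{errors}(c) we may restrict the sum to paths with distinct $z_i$. We
treat the factors $\f(z_i)$ in turn. For $z=z_i$, no other factor involves $w(z)$.
So we may replace $\f(z)$ by its conditional mean given the data and all other
components of $\omega$. By \eqref{post} this is $\Psi_z(m(z),H_z,\tilde H_z)$,
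where $H_z$ and $\tilde H_z$ are read as functions of the mass, and
\[
\Psi_z(m,H,\tilde H)=\frac{\sum_w\f_z(w)w^me^{-\mu_zw+H(w)+\tilde H(w)}}
{\sum_ww^me^{-\mu_zw+H(w)+\tilde H(w)}}.
\]
This function and its first two derivatives in $(H,\tilde H)$ are bounded by
$C\|\f_z\|=n^{o(1)}$, with respect to the maximum norm. With
$\psi_z(m)=\Psi_z(m,0,0)$ and $m=m(z)$ we get
\begin{align*}
\Psi_z(m,H_z,\tilde H_z)=\psi_z(m)&+\big(\Psi_z(m,H_z,0)-\psi_z(m)\big)\\
&+\big(\Psi_z(m,0,\tilde H_z)-\psi_z(m)\big)+O_\prec(\ve n^{-1/2}).
\end{align*}
The second term gives $\ve$ times a local sum, the third a remote sum, and the
last a total of $O_\prec(\ve n^{1/2})$. So each $\f(z_i)$ can be replaced by
$\psi_{z_i}(m(z_i))$. By \eqref{phi}, this equals $1/m(z_i)$ on the overwhelming
event that all light cells have fewer than $D$ visits. Restoring the paths with
repeated cells, we obtain
\[
F_j\equiv\sum_\bt\prod_{i=1}^ja_i(Y_{t_i})\prod_{0<i<j}\frac1{m(z_i)}.
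\]

\emph{Step 4.} With probability $1-O(n^{-2})$, no cell with more than one point
is visited twice. Cells can then be replaced by states. On the complement, the
sums concerned are still $O_\prec(n)$. Closing the path changes them by
$O_\prec(1)$. Summing over $\alpha$, adding $\sum_sh(Y_s)$ and comparing with
\eqref{mle}, we obtain $n\hP[f^\circ]$ up to an error with second moment
$n^{o(1)}$.
\end{proof}

\section{Efficiency and misspecified models}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $g$ be a bounded function of $k$ transitions. Apply Theorem \ref{upper} to
$S'$, and use Lemma \ref{cont}, including $d\pi/d\pi'=1+O(\delta)$ for the initial
law. Under the mixture, $n^{1/2}(\hP[g]-P'[g])$ then has mean $O(\delta)+o(1)$
and second moment $V_n(S,g)+O(\delta)+o(1)$. Together with \eqref{target} this
gives
\begin{align}
\Var(n^{1/2}\hP[g])&=V_n(S,g)+O(\delta)+o(1),\label{var}\\
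nE(P'[g]-E\hP[g])^2&=O(\delta^2)+o(1).\label{close}
\end{align}
Put $\theta(\lambda)=n^{1/2}E\hP[f]$ and $V=V_n(S,f)$. By Proposition \ref{score},
and by \eqref{approx} and \eqref{var} with $g=f-f^\circ$, the score
$\sigma_\lambda$ is within
\[
\Delta=\eta^{1/2}+C\delta^{1/2}+o(1)
\]
of $n^{1/2}\hP[f]-\theta(\lambda)$ in $L_2$. By \eqref{var} with $g=f$, both
$\theta'(\lambda)=E(\sigma_\lambda n^{1/2}\hP[f])$ and the Fisher information
$E\sigma_\lambda^2$ therefore differ from $V$ by at most $C_0\Delta$. Here $C_0$
depends only on $\kappa$ and $k$, provided $\Delta\le1$.

Give $\lambda$ the squared cosine prior $\Pi$ on $[-A,A]$, whose Fisher
information is below $10/A^2$. The mixture is finite, with smooth and positive
likelihood. The van Trees inequality \cite{GL} states that
\[
\int E(n^{1/2}T_n-\theta(\lambda))^2\,d\Pi
\ge\frac{(\int\theta'\,d\Pi)^2}{\int E\sigma_\lambda^2\,d\Pi+10/A^2}.
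\]
Since $x^2/y\ge2x-y$, the right side is at least $V-3C_0\Delta-10/A^2$. By
\eqref{close}, replacing $\theta(\lambda)$ with $n^{1/2}P'[f]$ changes the square
root of the left side by $O(\delta)+o(1)$. Starting from $\pi'$ instead of $\pi$
changes each risk by a factor $1+O(\delta)$. The maximal risk over
$\cB(S,3\delta)$ is at least this average risk. Now choose $\eta$ small, then $A$
large, then $\delta$ small. This proves the theorem, since the maximal risk
increases with the neighborhood.
\end{proof}

We return to the question of \cite{MSW}. Let $\ell_\vt(Y_1,\dots,Y_k)$ be the
log-likelihood of a possibly misspecified model, for instance the conditional
log-likelihood of a model with longer memory. Let $\vt$ range over a closed ball
$\Theta\subset\mathbb R^d$, and let $\ell_\vt$ and its derivatives in $\vt$ up to
order $d+3$ be uniformly bounded. The \emph{KL functional} $K(P)$ is a maximizer
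of $P[\ell_\vt]$. Assume that $P_n[\ell_\vt]$ converges to a function with a
unique maximizer, which is interior and has nonsingular Hessian. Let $K_1$ be one
coordinate of $K$, and $f_n$ the same coordinate of
$-(P_n[\ddot\ell_\vt])^{-1}\dot\ell_\vt$ at $\vt=K(P_n)$.

\begin{corollary}\label{KL}
If $S_n\in\cS_\kappa$ and $f_n$ satisfy Condition T, then both assertions of
Theorem \ref{lower} hold with $K_1(P')$ in place of $P'[f_n]$ and $K_1(\hP)$ in
place of $\hP[f_n]$.
\end{corollary}

\begin{proof}
Let $|\nu|$ be the $C^2(\Theta)$-norm of $\vt\mapsto\nu[\ell_\vt]$. The functions
$P_n[\ell_\vt]$ converge in this norm, by the Arzel\`a--Ascoli theorem. For large
$n$ and laws $\nu,\nu'$ within $O(\delta)$ of $P_n$, the maximizers are interior
and within $O(\delta)$ of $K(P_n)$. Subtracting their score equations gives
\begin{equation}\label{lin}
K_1(\nu)-K_1(\nu')=(\nu-\nu')[f_n]+O(\delta|\nu-\nu'|).
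\end{equation}
By Sobolev's inequality, $|\nu|^2$ is at most a constant times the sum of the
integrals $\int\nu[\partial^a\ell_\vt]^2d\vt$ over derivatives of order at most
$d+3$. So Theorem \ref{upper} gives $E'|\hP-P'|^4=O(n^{-2})$. Since $K$ is
bounded, \eqref{lin} yields the upper bound.

For the lower bound use the mixture for $f_n$, and let $\nu_0$ be the mean of
$\hP$ at $\lambda=0$. For bounded $g$, the derivative of $n^{1/2}E\hP[g]$ in
$\lambda$ is bounded, by the Cauchy--Schwarz inequality and \eqref{var}. With
\eqref{close} and Sobolev's inequality, $E|P'-\nu_0|^2\le CA^2/n$. By \eqref{lin},
$K_1(P')$ equals $P'[f_n]$ plus a constant, up to an error of $L_2$-norm
$O(\delta An^{-1/2})$. As $\delta$ is chosen after $A$, the proof of
Theorem \ref{lower} goes through.
\end{proof}

\section{Remarks}

\textbf{1.} For $k=1$ we have $V_n=\underline V=\bar V$, and $\hP$ is the
empirical law of one transition, apart from the closing of the path. So the
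optimality statements of \cite{MSW} for misspecified models hold, under our
assumptions, for state spaces of any size. For $k\ge2$ the usual misspecified
maximum likelihood estimator maximizes the empirical average of $\ell_\vt$. By
\eqref{lin} its variance is $\bar V$. The optimal estimator maximizes
$\hP[\ell_\vt]$ instead.

\medskip
\textbf{2.} If there are $o(n)$ states, the light states have vanishing total
mass for every $M$, and $V_n-\underline V\to0$. So maximum likelihood attains the
classical bound even when the number of transition probabilities is nearly $n^2$.

If there are $n/\mu$ states of equal mass, then
$V_n=\sum_jc(\mu)^{j-1}P[h_j^2]$. Here $c(\mu)$ is the limiting ratio of the
number of distinct observed states to $n$. As an example take independent uniform
states and $f=a(X_0)b(X_2)$, with $a$ and $b$ bounded, centered and of variance 1.
The information bound is 0 and the empirical estimator has variance 1. With $n$
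states, the minimax constant is $1-e^{-1}$.

\medskip
\textbf{3.} Let $S$ and $f$ be fixed and $\pi$ have no atoms. Then $V_n=\bar V$.
The empirical estimator is locally asymptotically minimax, although it is not
efficient in the sense of the convolution theorem unless $h_2=\dots=h_k=0$.

This is not merely a failure of uniformity. With the supremum distance between
densities, $\cB=\cB(S,\delta)$ is a complete metric space. For any estimators
$T_n$, \emph{the set of $S'\in\cB$ with
$\limsup_nnE'(T_n-P'[f])^2<\bar V(S')$ is of first category}. Indeed, we may
truncate $T_n$ at $\pm\|f\|$. Then the risks are continuous in $S'$, as is
$\bar V$. The set on which the normalized risk is at most $\bar V(S')-1/i$ for
all $n\ge i$ is closed, and it has empty interior by Theorem \ref{lower}.

Consequently, if $\underline V(S)<\bar V(S)$, \emph{no estimator has
$n^{1/2}(T_n-P'[f])\Rightarrow N(0,\underline V(S'))$ for all $S'\in\cB$}. For
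suppose there is one, and truncate it to within $an^{-1/2}$ of $\hP[f]$. By
Theorem \ref{upper} with $p=4$, its limiting normalized risk is at most
$\underline V(S')+C/a^2$. For large $a$ this is below $\bar V(S')$ near $S$,
contradicting Baire's theorem. Constructions of efficient estimators on
continuous state spaces must therefore rest on further assumptions, such as
smoothness.

\medskip
\textbf{4.} The bound $Q\le\kappa\pi$ cannot be dropped from Theorem \ref{upper}.
Let $Q(x,\cdot)=(\delta_x+\pi)/2$ with $\pi$ free of atoms, and let
$f=\one\{X_0=X_1=X_2\}$. Then $P[f]=1/4$. A sojourn of geometric length $m$
contributes $(m-1)^2/m$ to $n\hP[f]$, so $\hP[f]\to(\log2)/2$. The maximum
likelihood estimator is not even consistent.

\medskip
\textbf{5.} Condition T cannot be dropped from Theorem \ref{lower}. Let $n$ be a
power of 2, take independent uniform observations on $n$ states, and let
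$f=H(X_0,X_2)$ with $H$ a Hadamard matrix. Then $V_n\to1-e^{-1}$. But $H$ has
operator norm $n^{1/2}$, and conditioning on $X_1$ shows that
$P'[f]-P[f]=O(\delta n^{-1/2})$ on $\cB(S,\delta)$. So a constant estimator has
normalized risk $O(\delta^2)$.

\medskip
\textbf{6.} We have kept $k$ fixed and have counted transitions rather than
calendar time. Functionals with unbounded horizon, and chains with unbounded
transition density, are not covered by our proofs.

\end{document}
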